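# Exponential-Capacity Subspace Memories Without Sparse Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace associative memory stores patterns in $\{0,\dots,S-1\}^n$ of rank $k<n$ by learning sparse linear constraints that they satisfy. Any $k+1$ neurons satisfy a constraint for trivial reasons. We ask whether a very large data set must satisfy a sparser one, at least on most of its patterns.

The answer is no. For every rate $k/n$ and every large enough constant alphabet, we construct a data set of rank $k$ with $(cS)^k$ patterns, where $c>0$ depends only on the rate. Every constraint on at most $k$ neurons fails on all but an $S^{-\Omega(1)}$ fraction of these patterns. As a consequence, there are $2k\times 2k$ integer matrices of rank $k$, with entries bounded by an absolute constant, in which no $k\times k$ minor vanishes.

## I. Introduction

An associative memory returns a stored pattern when it is shown a corrupted copy, much as a decoder returns a codeword. Salavati and Karbasi [1], following Kumar et al. [2], used this analogy to store exponentially many patterns on $n$ neurons with $S$ levels each. Their patterns span a subspace of dimension $k=rn$ with $r<1$. The network learns sparse vectors orthogonal to this subspace and uses them as parity checks.

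This scheme needs two things from the data: low rank, and sparse constraints. Low rank alone gives a constraint on any $k+1$ neurons, and for real-valued patterns nothing sparser need exist. However, these patterns are bounded integer vectors and there are exponentially many of them, which is a strong arithmetic condition. For example, when $r$ and $S$ are fixed, $n-k$ dense random sign constraints typically admit no nonzero pattern at all. The data sets constructed in [1] and [2] both come from sparse matrices.

It is therefore natural to ask whether the second requirement follows from the first. *Must a data set of rank $k$, whose size is close to the maximum $S^k$, satisfy a constraint on at most $k$ neurons?* A few exceptional patterns should not decide the matter, and the experiments in [1] stop learning once 99% of the patterns are fitted. We therefore allow the constraint to hold on only part of the data set.

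Our main result is a negative answer. For an absolute constant $A$ and every $S\ge(e/r)^A$, we construct at least $((r/e)^AS)^k$ patterns of rank $k$ such that no constraint on $k$ neurons holds on more than an $S^{-1/A}$ fraction of them. The threshold $k$ is exact, and the other three bounds are optimal up to the value of $A$.

The construction has two levels. The first supplies almost all of the capacity, but its patterns may span fewer than $k$ dimensions. The second supplies the missing dimensions, and it uses an error-correcting code to ensure that each of them shows up in nearly every pattern.

Section II states the problem and reviews earlier work. Sections III and IV build the two levels. Section V proves the main theorem, a converse and the consequence for matrices. Section VI lists open questions.

## II. Problem Formulation

A *data set* is a set $\mathcal X\subseteq\{0,\dots,S-1\}^n$, which we also view as a matrix with the patterns as rows. Its rank is $k$, where $1\le k<n$. The learning phase of [1] looks for vectors $w$ with

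$$\mathcal Xw=0,\qquad w\ne0,\qquad \|w\|_0\le q. \tag{1}$$

Problem (1) is always feasible for $q=k+1$. We study $q=k$, and we make the learner's task easier in two ways. The constraint may have a bias, so that it reads $w\cdot x=c$, and it need only hold on a small fraction of the patterns. The weights are arbitrary real numbers.

Throughout, $\mathbf 1$ is the all-one vector and

$$r=k/n,\qquad \lambda=e/r,\qquad D=k\ln\lambda .$$

We will use $\binom nk\le e^D$ and $\max(k,\ln(en))\le D\le n$.

A $k$-dimensional subspace $V\subseteq\mathbb R^n$ is *generic* if its projection onto every set of $k$ coordinates is bijective. In coding terms, $V$ is a real MDS code. A nonzero vector of $V$ then has fewer than $k$ zero entries. Also, for any set $I$ of $k$ coordinates, each linear functional on $V$ equals $x\mapsto w\cdot x$ for a unique $w$ supported on $I$. Problem (1) is infeasible for $q=k$ exactly when the span of $\mathcal X$ is generic.

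We use four known facts.

* **(F1)** (Odlyzko [11].) Suppose a random vector has independent coordinates, each taking any given value with probability at most $\alpha$. Then it lies in a given affine subspace of codimension $d$ with probability at most $\alpha^d$. Indeed, on such a subspace some $d$ coordinates are determined by the others.
* **(F2)** (Rotfel'd [12].) The function $\phi(M)=\sum_i\ln(1+\sigma_i(M))$ of the singular values satisfies $\phi(M+M')\le\phi(M)+\phi(M')$.
* **(F3)** (Vaaler [13].) Every $k$-dimensional linear subspace meets $(-\frac12,\frac12)^n$ in a set of $k$-dimensional volume at least $1$.
* **(F4)** (Kesten [14].) There is an absolute constant $K\ge1$ with the following property. If a finitely supported real random variable has largest point mass $Q\le\frac12$, then a sum of $\ell$ independent copies has largest point mass at most $KQ/\sqrt\ell$.

### A. Related Works

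Sparse or local constraints are part of the model in [1]–[4]. The capacity theorem of [1] uses patterns $uG$, where the columns of $G$ have boundedly many nonzero entries. Some row of $G$ then has bounded weight, so for large $n$ the span is not generic and (1) is feasible for $q=k$. Mazumdar and Rawat [5] replace sparsity by a null space property in the recall phase. Our question concerns the data rather than the recall algorithm, and to our knowledge it has not been considered before.

The closest results concern integer MDS matrices. Fukshansky, Needell and Sudakov [6] and Karingula and Lovett [7] used random matrices to obtain $k\times n$ integer matrices with small entries and no vanishing maximal minor. The bound on the entries in [7] is $\lambda^{O(1)}$, and Konyagin and Sudakov [8] give lower bounds. Thus a generic subspace can be spanned by $k$ bounded integer vectors. However, a typical subset sum of these random vectors has entries of order $\sqrt k$. We keep the alphabet bound of [7] while passing from $k$ vectors to nearly $S^k$, with no hyperplane of the subspace containing more than a small fraction of them. Generic matrices with small minors, which we need as a tool, are studied by Kriepke, Kyureghyan and Schymura [9].

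Several ideas in the proofs are borrowed. Completing the rank of a matrix with increasingly dense random vectors goes back to Wiedemann [10]. Lemma 2 uses a discrete form of Riesz's rising sun argument. Lemma 3 adapts the swapping method of Kahn, Komlós and Szemerédi [15], which Vempala, Wang and Woodruff [16] applied to entries that are sums of independent variables. The converse uses a Plotkin-type count, as in [8].

## III. Construction Algorithm

We first need a generic subspace with many integer points. Algorithm 1 builds one from random outer products. Early rounds add many cheap terms, and late rounds add a few expensive ones. Here $\|P\|_*$ denotes the sum of the singular values of $P$.

> **Algorithm 1: Generic lattice**
>
> Let $G\in\mathbb Z^{k\times n}$ have first row $\mathbf 1$ and all other rows zero. Let $T$ be the power of two with $k\le T<2k$.
>
> For $t=T,T/2,\dots,1$:
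>
> 1. Put $\alpha=\exp(-24D/t^2)$, and let $\Pr(\zeta=j)=\alpha(1-\alpha)^j$ for $j=0,1,\dots$
> 2. Draw $P=\sum_{i=1}^{2t}a_ib_i^\top$, where $a_i\in\mathbb Z^k$ and $b_i\in\mathbb Z^n$. The first entry of each $a_i$ is $0$. All other entries of these vectors are independent copies of $\zeta$.
> 3. If every $k\times k$ submatrix of $G+P$ has corank less than $t$, and $\|P\|_*\le4tn\,\mathbb E\zeta^2$, set $G\leftarrow G+P$. Otherwise return to step 2.

**Lemma 1.** *Algorithm 1 terminates with probability one. Its output has first row $\mathbf 1$, a generic row space, and $\det(GG^\top)^{1/2}\le e^{250D}$.*

*Proof.* At the start of round $t$, all coranks are less than $2t$. Fix a set $I$ of $k$ columns, and add the outer products one at a time. Let $d_0,\dots,d_{2t}$ be the successive coranks on $I$, so that $|d_i-d_{i-1}|\le1$.

Consider one update $M\to M+ab^\top$ of this submatrix, where $M$ has corank $d$.

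Suppose $d\ge1$. The corank drops unless $a$ lies in the column space or $b$ lies in the row space. The first row of $M$ is nonzero, so the column space meets the hyperplane of vectors with first entry $0$ in a subspace of codimension $d$ in that hyperplane. By (F1), the corank fails to drop with probability at most $2\alpha^d$.

Suppose $d=0$. The new matrix is singular only if $b^\top M^{-1}a=-1$, which has probability at most $\alpha$.

Call step $i$ *bad* if $d_i\ge d_{i-1}$ and $d_i>t/2$. For $t\ge2$ this forces $d_{i-1}\ge t/2$. Hence, for every $t$, a step is bad with probability at most $2\alpha^{t/2}$ given the past.

If $d_{2t}\ge t$, then at least $t/2$ steps are bad, as the following two cases show.

* If some $d_i\le t/2$, the sequence later steps up to each integer in $(t/2,t]$, and these steps are bad.
* Otherwise every step that is not bad lowers the corank. With $u$ bad steps, $t\le d_0+u-(2t-u)<2u$.

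We take a union bound over $I$ and over the positions of $\lceil t/2\rceil$ bad steps. Since $8^t\le64^k\le e^{4.2D}$, the corank test fails with probability at most

$$e^D\cdot4^t\cdot2^t\alpha^{t^2/4}\le e^{D+4.2D-6D}<\tfrac12 .$$

Also $\mathbb E\|P\|_*\le\sum_i\mathbb E\|a_i\|_2\|b_i\|_2\le2tn\,\mathbb E\zeta^2$, so the norm test fails with probability at most $\frac12$. Each round therefore terminates. After the round $t=1$, all maximal minors are nonzero.

It remains to bound the determinant. Put $x=24D/t^2$. Then $\mathbb E\zeta^2=(e^x-1)(2e^x-1)\le2xe^{2x}$. The accepted matrix $P$ has rank at most $2t$. By concavity of the logarithm, and since $D\le n$ and $t<2n$,

$$\phi(P)\le2t\ln(1+4nxe^{2x})\le4tx+2t\ln(1+4nx)\le\frac{96D}{t}+4t\ln\frac{10n}{t}.$$

The sum over all rounds is at most $192D+8T\ln(20n/T)\le240D$. The initial matrix has $\phi=\ln(1+\sqrt n)\le D$. By (F2), $\det(GG^\top)^{1/2}\le e^{\phi(G)}\le e^{241D}$. ∎

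Let $V$ be the row space of $G$, and let $V_0=\{x\in V:x_1=0\}$. Then $V=V_0\oplus\mathbb R\mathbf 1$. The bounded integer points of $V$ are numerous, but they may be concentrated in a proper subspace. The next lemma extracts evenly distributed subsets in most dimensions.

Fix an integer $s\ge2$. A *spread set of dimension $d$* is a set $\mathcal P$ of integer vectors with entries in $(-s,s)$, contained in a $d$-dimensional subspace $U\subseteq V_0$, such that:

* $|\mathcal P|\ge s^de^{-250D}$;
* each affine subspace of $U$ of codimension $i$ contains at most $s^{-i/2}|\mathcal P|$ points of $\mathcal P$.

**Lemma 2.** *A spread set of dimension $d$ exists for all but at most $500D/\ln s$ values $d\in\{0,\dots,k-1\}$.*

*Proof.* The rows of $G$ generate a lattice in $V$ of covolume at most $e^{250D}$. By (F3) and averaging, some translate in $V$ of $V\cap(-s/2,s/2)^n$ contains at least $s^ke^{-250D}$ lattice points. Each coordinate takes at most $s$ values on these points. Keep those with the most frequent first coordinate. They form a set $\mathcal A$ of size at least $s^{k-1}e^{-250D}$ in a translate of $V_0$.

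Let $N_d$ be the largest number of points of $\mathcal A$ in a $d$-dimensional affine subspace of this translate. Then $N_0=1$ and $N_{k-1}=|\mathcal A|$. Slicing along a nonconstant coordinate gives $N_d\le sN_{d-1}$. In particular, $N_d\ge s^de^{-250D}$ for every $d$.

Put $g(d)=2\log_sN_d-d$. We have

$$g(0)=0,\qquad g(d)\le g(d-1)+1,\qquad g(k-1)\ge k-1-\frac{500D}{\ln s}.$$

Call $d$ a *record* if $g(d)\ge g(d')$ for all $d'<d$. The running maximum of $g$ increases only at records, and then by at most $1$. Hence at most $500D/\ln s$ values are not records.

At a record, $N_{d-i}\le s^{-i/2}N_d$ for all $0\le i\le d$. Take $N_d$ points attaining the maximum and subtract one of them from all of them. The result is a spread set. ∎

## IV. Two-Level Pattern Architecture

A spread set of dimension $k-1-R$, together with $\mathbf 1$, leaves $R$ dimensions to be filled. Adding $R$ new vectors would not suffice, since a constraint could vanish on all but one of them. We need many bounded vectors that span only $R$ dimensions, with few of them in any hyperplane.

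We take them to be the rows of a matrix whose *columns* are drawn independently from a second generic subspace. The distance of that subspace, viewed as a code, controls the rows. The independence of the columns lets us handle all sets of $k$ neurons at once, through the following singularity bound. It does not require the entries within a column to be independent.

**Lemma 3.** *Let $\xi$ be a finitely supported random vector in a real space $E$ of dimension $R\ge1$, and let $0<\theta\le\frac12$. Assume that:*

*(a) every proper affine subspace has probability at most $\frac12$;*

*(b) every affine subspace of dimension less than $R/2$ has probability at most $\theta^{R/2}$.*

*Let $Y$ be the difference of two independent copies of $\xi$. Let $X$ be a sum of $\ell=\lceil(K/\theta)^2\rceil$ independent copies of $Y$. Then, for independent copies $X_1,\dots,X_R$ of $X$ and any fixed $v_1,\dots,v_R\in E$,*

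$$\Pr(X_1+v_1,\dots,X_R+v_R\text{ are linearly dependent})\le(32\theta)^{R/2}.$$

*Proof.* Write $T_i=X_i+v_i$. For a proper linear subspace $H$, put $p_H=\Pr(Y\in H)$. By Cauchy–Schwarz, the image of $Y$ in $E/H$ has its largest point mass at zero. This mass is $p_H$, and it is at most $\frac12$ by (a). Choose a linear functional on $E/H$ that is injective on the finite support of this image. Applying (F4) to its values gives

$$\Pr(T_i\in H)\le Kp_H/\sqrt\ell\le\theta p_H. \tag{2}$$

Call $H$ *thin* if $p_H\le2\theta^{R/2}$, and *thick* otherwise.

Suppose the $T_i$ span a thin subspace. Then some $T_i$ lies in the span of the others, and that span is thin. By (2), this event has probability at most $2R\theta^{1+R/2}\le(4\theta)^{R/2}$.

Now fix a thick $H$. Put $j=\lceil R/2\rceil$, and let $Y_1,\dots,Y_j$ be fresh independent copies of $Y$. By (b), each $Y_i$ lies in the span of its predecessors with conditional probability at most $\theta^{R/2}<p_H/2$. Therefore, with probability at least $(p_H/2)^j$, the $Y_i$ are linearly independent and all lie in $H$.

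If this happens and the $T_i$ span $H$, we can extend $Y_1,\dots,Y_j$ to a basis of $H$ using fewer than $R-j$ of the $T_i$. So there is a set $J$ of $j$ indices such that

$$H_J:=\operatorname{span}\big(Y_1,\dots,Y_j,(T_i)_{i\notin J}\big)=H,$$

while $T_i\in H$ for all $i\in J$. By independence and (2),

$$\Pr(\operatorname{span}(T_1,\dots,T_R)=H)\,(p_H/2)^j\le\sum_{|J|=j}\Pr(H_J=H)\,(\theta p_H)^j .$$

Cancel $p_H^j$ and sum over thick $H$. For each $J$, the events $H_J=H$ are disjoint. The thick subspaces therefore contribute at most $\binom Rj(2\theta)^j\le(8\theta)^{R/2}$. The two contributions sum to at most $(32\theta)^{R/2}$. ∎

From now on, $A$ is a sufficiently large absolute constant, $S\ge\lambda^A$, and $s=\lfloor S/5\rfloor$. Since $\lambda>e$, we may assume that $S$ exceeds any given absolute constant.

**Lemma 4.** *There exist*

* *an integer $R$ with $0\le R\le9000D/\ln s$,*
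* *a spread set $\mathcal P\subseteq U$ of dimension $k-1-R$, and*
* *a nonempty set $\mathcal Y\subseteq\mathbb Z^n\cap[-s,s]^n$ of rank at most $R$,*

*with the following property. If $w\ne0$, $\|w\|_0\le k$, and $w$ is orthogonal to $F=U\oplus\mathbb R\mathbf 1$, then for every real $c$,*

$$|\{y\in\mathcal Y:w\cdot y=c\}|\le S^{-1/A}|\mathcal Y|.$$

*Proof.* Put $\beta=500D/\ln s$. If $\beta<1$, Lemma 2 gives a spread set of dimension $k-1$. Take $R=0$ and $\mathcal Y=\{0\}$. Then $F=V$ is generic, so there is no such $w$.

Assume now that $\beta\ge1$, and put $b=\lceil8\beta\rceil$. Then $8\le b\le9\beta$, and

$$2b\le 9000D/\ln s=9000\,k\ln\lambda/\ln s\le k.$$

*Matching the dimensions.* Let $M=\lfloor S^{1/100000}\rfloor$ and $\sigma=\lfloor S^{1/5}\rfloor$. Apply Lemmas 1 and 2 a second time, with parameters

$$k'=2b,\qquad n'=2bM,\qquad s'=\sigma^2 .$$

This gives a generic subspace $V'\subseteq\mathbb R^{n'}$ containing $\mathbf 1$. The number of exceptional dimensions for $V'$ is at most $500\,b\ln(eM)/\ln\sigma\le b/4$. For $V$ it is at most $\beta\le b/8$.

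There are $b-1>3b/8$ integers $R$ with $b<R<2b$. So for one of them, $V$ has a spread set $\mathcal P\subseteq U$ of dimension $k-1-R$, and $V'$ has a spread set $\mathcal P'\subseteq U'$ of dimension $R$.

*Drawing the second level.* A uniform element $\xi$ of $\mathcal P'$ satisfies the hypotheses of Lemma 3 with $E=U'$ and $\theta=1/\sigma$. Let $Z$ be the $n'\times n$ matrix whose columns $X_1,\dots,X_n$ are independent copies of the resulting vector $X$. Its entries are integers of absolute value at most $2\ell\sigma^2\le4K^2\sigma^4\le s$.

Fix a set $I$ of $k$ coordinates. The space $F\subseteq V$ has dimension $k-R$ and projects injectively to $\mathbb R^I$. So the vectors supported on $I$ and orthogonal to $F$ form a space of dimension $R$. Row reduction gives a basis $w^1,\dots,w^R$ of this space and coordinates $j_1,\dots,j_R$ with $w^i_{j_h}=\delta_{ih}$. Then

$$Zw^i=X_{j_i}+v_i,$$

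where $v_i\in U'$ depends only on the columns outside $\{j_1,\dots,j_R\}$.

Condition on those columns. We have $R/2\ge4\beta$ and $\ln(\sigma/32)\ge(\ln s)/10$. By Lemma 3, the vectors $Zw^i$ are dependent with probability at most

$$(32/\sigma)^{R/2}\le e^{-200D}.$$

There are at most $e^D$ sets $I$, so we can fix $Z$ for which they are independent for every $I$. The column space of $Z$ is then exactly $U'$, and $Zw\ne0$ for every $w$ as in the statement. Let $\mathcal Y$ be the set of rows of $Z$.

*Counting distinct rows.* We claim that $|\mathcal Y|>n'-b$. Choose one representative index for each distinct row. If the claim fails, there are $b$ indices $i$ that are not representatives. The corresponding vectors $e_i-e_{\mathrm{rep}(i)}$ are linearly independent and orthogonal to $U'$. Together they involve at most $2b=k'$ coordinates. As $V'$ is generic, they define independent functionals on $V'$. This gives $R\le k'-b=b$, a contradiction.

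*Bounding the fraction.* Let $w$ and $c$ be as in the statement. The vector $Zw-c\mathbf 1$ lies in $V'$. It is nonzero, because $Zw$ is nonzero and has first entry $0$. It therefore has fewer than $2b$ zero entries. The fraction of $y\in\mathcal Y$ with $w\cdot y=c$ is at most

$$\frac{2b}{2bM-b}\le\frac2M\le S^{-1/A}.\qquad∎$$

## V. Pattern Retrieval Capacity

We now add the two levels together to obtain the main result.

**Theorem 1.** *There is an absolute constant $A$ such that the following holds for all $1\le k<n$ and all integers $S\ge(en/k)^A$. There is a data set $\mathcal X\subseteq\{0,\dots,S-1\}^n$ of rank $k$ with*

$$|\mathcal X|\ge\left(\frac{S}{(en/k)^A}\right)^k$$

*such that, for every nonzero $w\in\mathbb R^n$ with $\|w\|_0\le k$ and every $c\in\mathbb R$,*

$$|\{x\in\mathcal X:w\cdot x=c\}|\le S^{-1/A}|\mathcal X|. \tag{3}$$

*Proof.* Take $R$, $\mathcal P\subseteq U$ and $\mathcal Y$ from Lemma 4, and define

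$$\mathcal X=\{p+y+j\mathbf 1:\ p\in\mathcal P,\ y\in\mathcal Y,\ j\in\{2s,\dots,3s-1\}\}.$$

All entries are integers strictly between $0$ and $5s\le S$. The patterns lie in

$$V^*=U+\mathbb R\mathbf 1+\operatorname{span}\mathcal Y,$$

and the dimensions of the three summands add up to at most $k$. By Lemma 4, no nonzero $w$ with $\|w\|_0\le k$ is orthogonal to $V^*$. So $V^*$ projects onto every set of $k$ coordinates. It follows that $V^*$ has dimension $k$, is generic, and is the direct sum of the three spaces.

A uniform pattern therefore has independent uniform components $p$, $y$ and $j$. Since $s\ge S/\lambda^2$,

$$|\mathcal X|\ge s|\mathcal P|\ge s^{k-R}e^{-250D}\ge s^ke^{-9250D}\ge(S/\lambda^{9252})^k .$$

To prove (3), we distinguish three cases.

* If $w\cdot\mathbf 1\ne0$, condition on $p$ and $y$. At most one value of $j$ satisfies the constraint, so its probability is at most $1/s$.
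* If $w$ is not orthogonal to $U$, condition on $y$ and $j$. The constraint confines $p$ to an affine hyperplane of $U$, so its probability is at most $s^{-1/2}$.
* Otherwise $w\cdot x=w\cdot y$, and Lemma 4 applies.

Each bound is at most $S^{-1/A}$. Finally, (3) shows that any $k$ columns of $\mathcal X$ are independent, so its rank is exactly $k$. ∎

A data set of rank $k$ has at most $S^k$ patterns, since some $k$ coordinates determine the rest. The next theorem shows that a further loss of a power of $r$ per dimension is unavoidable, even without the robustness in (3).

**Theorem 2.** *Let $\mathcal X$ have rank $k=rn$, and suppose that (1) is infeasible for $q=k$. Then*

$$|\mathcal X|\le r^{-1}(1+20rS)^k .$$

*If moreover $S\le1/(2r)$, then $|\mathcal X|\le1/r$.*

*Proof.* The span of $\mathcal X$ is generic, so distinct patterns agree in fewer than $k$ coordinates. For independent uniform elements $x,x'$ of any set of $N$ patterns, this gives

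$$\frac1n\sum_{j=1}^n\Pr(x_j=x'_j)\le\frac1N+r. \tag{4}$$

The left side is at least $1/S$, which proves the second claim.

For $r>1/20$, the first claim follows from $|\mathcal X|\le S^k$. Otherwise put $\rho=1/(20r)\ge1$, and suppose the $N$ patterns lie within distance $\rho\sqrt n$ of a point $z$. By Markov's inequality, the numbers $u_j=\Pr(|x_j-z_j|\le2\rho)$ have average at least $3/4$. An interval of length $4\rho$ contains at most $5\rho$ integers, so $\Pr(x_j=x_j')\ge u_j^2/(5\rho)$. The left side of (4) is thus at least $9r/4$, and $N\le1/r$.

Within the span of $\mathcal X$, the balls of radius $\rho\sqrt n$ around the patterns therefore cover each point at most $1/r$ times. They all lie in the ball of radius $(S+\rho)\sqrt n$ around the origin. Comparing volumes proves the claim. ∎

Theorem 1 also gives a two-sided version of the integer MDS matrices of [6], [7], in which both the row space and the column space are generic. Multiplying two MDS matrices produces such a matrix, but the resulting bound on its entries grows with $k$.

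**Theorem 3.** *There is an absolute constant $B$ such that, for all $1\le k<n$, some $n\times n$ integer matrix of rank $k$ has all entries at most $(en/k)^B$ in absolute value and all $k\times k$ minors nonzero.*

*Proof.* Apply Theorem 1 with $S=\lceil\lambda^{2A+8}\rceil$, and let $\xi$ be a uniform pattern. We check the hypotheses of Lemma 3 with $E=V^*$, $R=k$ and $\theta=\lambda^{-8}$.

Every affine hyperplane of $V^*$ has an equation $w\cdot x=c$ with $\|w\|_0\le k$, so (a) follows from (3). An affine subspace of dimension less than $k/2$ contains at most $S^{k/2}$ patterns. Its probability is thus at most $(\lambda^{2A}/S)^{k/2}\le\theta^{k/2}$, which is (b).

Take $n$ independent copies of the vector $X$ of Lemma 3 as rows. The entries are at most $\ell S\le\lambda^B$ in absolute value, for a suitable $B$. The probability that some $k$ rows are dependent is at most

$$\lambda^k(32\lambda^{-8})^{k/2}=(32\lambda^{-6})^{k/2}<1 .$$

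For any other outcome, every $k$ rows form a basis of the generic space $V^*$, so all their maximal minors are nonzero. ∎

### A. Some remarks

The fraction in (3) cannot be less than $1/S$, because a single neuron takes some value at least that often. Together with Theorem 2, this shows that the alphabet, the size and the fraction in Theorem 1 are each optimal up to the value of $A$.

The data sets of Theorem 1 have as much redundancy as their rank allows. Any $k$ neurons determine the whole pattern. If $W$ has kernel $V^*$, the feedback $Wz$ determines every error $z$ with at most $(n-k)/2$ nonzero entries, whatever their magnitudes. Nevertheless, if the neurons are divided into at least $1/r$ equal blocks, as in the architecture of [1], the local networks have no constraint to learn. This holds for every choice of the blocks.

### B. Comparison with Previous Work

The table compares data sets of rank $k=rn$, with $r$ fixed and $n$ large. The last column gives the largest fraction of the patterns that satisfy a single constraint $w\cdot x=0$ on at most $k$ neurons.

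| Data set | Alphabet | Size | Fraction |
|---|---|---|---|
| Sparse constructions [1], [2] | constant | exponential | $1$ |
| Rows of a random MDS matrix [6], [7] | constant | $k$ | $1-1/k$ |
| Subset sums of those rows | grows with $n$ | $2^k$ | $1/2$ |
| Theorem 1 | any large constant $S$ | at least $(cS)^k$ | at most $S^{-1/A}$ |

## VI. Future Works

Our results are existence theorems, and we have not optimized the constants. We give neither an efficient construction nor a neural recall algorithm that corrects $(n-k)/2$ errors. The proof also needs room in the alphabet to add the two levels, so it leaves open very small alphabets, such as $S=2$ or $3$, at rates close to one.

Theorem 1 concerns constraints that hold exactly on part of the data. It does not exclude sparse unit vectors $w$ for which $w\cdot x$ is small but nonzero on most patterns. It would be interesting to determine how large the least-squares residual $\|\mathcal Xw\|_2$ can be forced to be as the sparsity $q$ approaches $k$.
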